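# LYAPUNOV EXPONENTS OF VOLTERRA SYSTEMS UNDER FINITE-MEMORY PERTURBATIONS: THE LIMITS OF PERRON'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of Perron's theorem survives for an $n$-dimensional linear system with point, distributed and Volterra-type delays, under perturbations which have finite memory and vanish at infinity relative to the solution. The solutions may decay faster than the Volterra kernel. Suppose that, in every right half-plane, the Laplace transform of the kernel has a bounded continuation outside some disc, as it does for gamma and completely monotone kernels. Then every finite Lyapunov exponent is a true limit and is the real part of a suitably continued characteristic zero, apart from at most $n$ values which do not depend on the perturbation. Examples show that $n$ exceptions are needed and that the limit can fail to exist at an exceptional value. Without the hypothesis on the kernel, one exception still suffices for scalar solutions with $x(0)\neq0$. In dimension two, however, the exponents of a single limiting system can fill a half-line, even under arbitrarily small perturbations with compact support in time.

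**Keywords.** Perron type theorem, Volterra-type delays, Strict Lyapunov exponents, Characteristic zeros, Analytic continuation.

## 1. Introduction

Perron's theorem compares a differential equation with its linear autonomous limiting equation. Unless a solution decays faster than every exponential, its Lyapunov exponent exists as a limit and is the real part of a characteristic zero. See [3, Chapter IV] for ordinary differential equations and Pituk [11] for finite delays. In particular, all exponents lie in a countable set fixed by the limiting equation.

De la Sen [4, Theorem 2.1] states this conclusion for limiting equations with Volterra-type terms. The perturbation in [4] is bounded by the solution on a *finite* window, and no relation is imposed between the decay rate of the solution and that of the kernel. The Perron type theorems for infinite delay of Matsui, Matsunaga and Murakami [10] and of Drisi, Es-sebbar and Ezzinbi [5] have a different scope. They admit perturbations with infinite memory, but they identify an exponent only when it exceeds the essential growth bound of the solution semigroup. In the usual weighted phase spaces this confines them to exponents above the abscissa $\sigma_K$ of absolute convergence of the kernel's transform.

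The statement in [4] needs some correction, since subexponential kernels are known to produce solutions which decay like the kernel itself [2]. The question addressed here is how large the correction must be on the whole range $(-\infty,\sigma_K]$. The answers are as follows.

1. Under a high-frequency hypothesis on the kernel (H.3 below), Perron's conclusion holds on the whole real line, for continued characteristic zeros, with at most $n$ exceptional exponents (Theorem 3.3). This is so although the characteristic matrix may have no meromorphic continuation to any half-plane beyond $\sigma_K$.
2. Under the same hypothesis, the number $n$ is optimal and an exceptional exponent need not be a limit. The possible sets of real parts of continued zeros are exactly the unions of $n$ finite or infinite strictly decreasing sequences (Theorem 4.2).
3. Without H.3, one exception suffices if $n=1$ and $x(0)\ne0$ (Theorem 4.3). For $n=2$, no countable set of exponents suffices in general (Theorem 4.4).

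To the author's knowledge, these results are new. Several of the tools are classical. Asymptotics governed by the poles of a continued resolvent appear in [1]. Lemma 3.1 adapts the spectral splitting of [3] and [11]. The removal of zeros in Theorem 4.3 is in the spirit of [8], and Theorem 4.4 uses biorthogonal functions as in the moment method [6]. The main new step is to measure by a rank how much of the resolvent can be continued. Wherever this rank is locally constant, a Cousin-type splitting produces a meromorphic substitute for the resolvent.

**Notation.** Put $H_\sigma:=\{\lambda\in\mathbf C:\operatorname{Re}\lambda>\sigma\}$ and $\Omega(\sigma,R):=\{\lambda\in H_\sigma:|\lambda|>R\}$; the latter set is connected. A hat denotes the Laplace transform and $*$ denotes convolution over $[0,t]$. A number $h>0$ is fixed, $x_t(\theta):=x(t+\theta)$, and $|x_t|:=\max_{-h\le\theta\le0}|x(t+\theta)|$. An *exponential polynomial* is a finite sum $\sum p_k(t)e^{\lambda_kt}$ with polynomial coefficients; the $\lambda_k$ are its *modes*. A set of real numbers is *descending* if it is finite (possibly empty) or is the range of a strictly decreasing sequence.

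## 2. Problem statement and first results

The limiting and the perturbed equations are

$$\dot x(t)=\int_{[0,h]}d\eta(s)\,x(t-s)+\int_0^tK(t-s)x(s)\,ds,\tag{2.1}$$

$$\dot x(t)=\int_{[0,h]}d\eta(s)\,x(t-s)+\int_0^tK(t-s)x(s)\,ds+f(t,x_t),\tag{2.2}$$

for $t\ge0$, with $x(t)\in\mathbf C^n$. The following hypotheses are used.

**H.1**: $\eta$ is an $n\times n$ matrix of finite measures, and $e^{-\sigma t}K(t)\in L^1(0,\infty)$ for some real $\sigma$. The infimum of such $\sigma$ is denoted by $\sigma_K$.

**H.2**: $x$ is continuous on $[-h,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies (2.2) almost everywhere. For some $t_0$ and some locally integrable $\gamma\ge0$,

$$|f(t,x_t)|\le\gamma(t)|x_t|\quad\text{for a.e. }t\ge t_0,\qquad\lim_{t\to\infty}\int_t^{t+1}\gamma(s)\,ds=0.\tag{2.3}$$

**H.3**: For every real $\sigma$ there is $R$ such that $\hat K$ continues to a bounded holomorphic function on $\Omega(\sigma,R)$.

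H.1 is always in force, while H.3 is assumed only where stated. The bound in (2.3) is [4, Eq. (2.7)] with no additive constant. The kernel may vanish near the origin, so lagged Volterra terms are allowed. Unlike the lagged terms in [4], they do not integrate over the initial function.

H.3 holds for kernels with $\sigma_K=-\infty$ and for the gamma kernels $t^{\alpha-1}e^{pt}$, $\alpha>0$. It also holds for all locally integrable completely monotone kernels, such as $(1+t)^{-\alpha}$, because their transforms are $\int_{[0,\infty)}(\lambda+s)^{-1}d\nu(s)$ with $\int(1+s)^{-1}d\nu<\infty$. It is preserved by sums, convolutions, lags, and multiplication by constant matrices or complex exponentials.

A function $x$ is called *admissible* if it satisfies H.2 for some $f$. Its Lyapunov exponent is

$$\mu(x):=\limsup_{t\to\infty}t^{-1}\log|x_t|,$$

and the exponent is *strict* if the limit exists. Let $\Sigma$ be the set of finite exponents of all admissible functions. This set depends only on the limiting equation. The characteristic matrix is

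$$\Delta(\lambda):=\lambda I-\int_{[0,h]}e^{-\lambda s}d\eta(s)-\hat K(\lambda).$$

For large $\operatorname{Re}\lambda$ it is invertible, and $\Delta^{-1}=\hat T$, where $T$ is the resolvent of (2.1) [7, Chapter 3]. Under H.3, for every real $a$ and all large $R_0$, the matrix $\Delta$ is invertible on $\Omega(a,R_0)$ and

$$\Delta(\lambda)^{-1}=\lambda^{-1}I+O(|\lambda|^{-2})\quad\text{on }\Omega(a,R_0).\tag{2.4}$$

**Lemma 2.1.** Let $x$ be admissible, and put $g(t):=f(t,x_t)+\int_{(t,h]}d\eta(s)x(t-s)$, the integral being zero for $t\ge h$. Then $\mu(x)<\infty$, the functions $e^{-\sigma t}x$ and $e^{-\sigma t}g$ are integrable for every $\sigma>\mu(x)$, and

$$\Delta\hat x=x(0)+\hat g\quad\text{for large }\operatorname{Re}\lambda.\tag{2.5}$$

*Proof*: Take $c>\max(0,\sigma_K)$ and $q(t):=\max_{-h\le s\le t}e^{-cs}|x(s)|$. Integration of (2.2) gives $q(t)\le C+\int_{t_0}^t(C+\gamma(s))q(s)\,ds$, so $\mu(x)<\infty$ by Gronwall's inequality. The integrability statements follow from the definition of $\mu(x)$ and from (2.3). Eq. (2.5) is the Laplace transform of (2.2). □

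**Definition 2.2.** Let $\mathcal B_\sigma$ be the space of bounded holomorphic functions $v:H_\sigma\to\mathbf C^n$ for which $\Delta v$, defined at first for large $\operatorname{Re}\lambda$, continues to a bounded holomorphic function on $H_\sigma$. The continuation is also written $\Delta v$.

(a) Let $r(\sigma)$ be the largest rank of $V(\lambda)$, where $\lambda\in H_\sigma$ and $V$ is a matrix with columns in $\mathcal B_\sigma$. Put

$$e_j:=\inf\{\sigma:r(\sigma)\ge j\}\quad(1\le j\le n),\qquad e_{n+1}:=+\infty .$$

The *exceptional set* $E$ consists of the finite numbers among $e_1,\dots,e_n$.

(b) A number $\lambda_0$ is a *continued characteristic zero* if there are $\sigma<\operatorname{Re}\lambda_0$ and $v\in\mathcal B_\sigma$ such that

$$v(\lambda_0)\ne0,\qquad(\Delta v)(\lambda_0)=0.\tag{2.6}$$

The set of these numbers is denoted by $Z$.

A holomorphic matrix has its largest rank outside a discrete set, so $r$ is nondecreasing. It is locally constant outside $E$. If $\sigma>\sigma_K$, then $\xi/(\lambda-\sigma+1)\in\mathcal B_\sigma$ for every $\xi\in\mathbf C^n$. Hence $-\infty\le e_1\le\dots\le e_n\le\sigma_K$, and in $H_{\sigma_K}$ the set $Z$ consists exactly of the zeros of $\det\Delta$. By Lemma 2.1, every admissible $x$ satisfies

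$$\hat x\in\mathcal B_\sigma\quad\text{for all }\sigma>\mu(x).\tag{2.7}$$

**Lemma 2.3.** Assume $r(a)\ge1$. Let $S\subset H_a\setminus Z$ be empty or a compact vertical segment. Then there are a scalar function $\delta\not\equiv0$ and $n\times n$ matrix functions $N,P$, all bounded and holomorphic on $H_a$, with the following properties:

(i) $\delta$ has no zero on $S$.

(ii) $P=\delta I-\Delta N$ for large $\operatorname{Re}\lambda$, and $P=O(|\lambda|^{-1})$ on $H_a$.

(iii) If $\sigma\ge a$, $r(\sigma)=r(a)$, $v\in\mathcal B_\sigma$ and $w=\Delta v$, then $Nw=\delta v$ and $Pw=0$ on $H_\sigma$.

*Proof*: Write $r=r(a)$. Choose an $n\times r$ matrix $V$ with columns in $\mathcal B_a$ and with rank $r$ outside a discrete set. Since $\Delta$ is invertible far to the right, $U:=\Delta V$ has an $r\times r$ minor $\delta_0\not\equiv0$.

Suppose that $U(\lambda_0)c=0$ for some $\lambda_0\in S$ and some vector $c$ with a component $c_k\ne0$. Since $\lambda_0\notin Z$, also $V(\lambda_0)c=0$. Thus $Vc/(\lambda-\lambda_0)\in\mathcal B_a$. Using this function as the new $k$-th column of $V$ multiplies $\delta_0$ by $c_k/(\lambda-\lambda_0)$. As $\delta_0$ has finitely many zeros on $S$, counted with multiplicity, finitely many such steps make $U$ have rank $r$ at every point of $S$. After dividing $V$ by $\lambda-a+1$, one also has $U=O(|\lambda|^{-1})$.

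If $\delta_0$ has no zero on $S$, put $\delta:=\delta_0$. Otherwise take a linear combination $\delta_1$ of the $r\times r$ minors of $U$ which is nonzero at each of the finitely many zeros of $\delta_0$ on $S$. The finite values of $-\delta_0/\delta_1$ on $S$ form a planar null set. For $\kappa$ outside this set, $\delta:=\delta_0+\kappa\delta_1$ satisfies (i).

Cramer's rule, applied to each minor, gives a bounded holomorphic $r\times n$ matrix $Y$ with $YU=\delta I_r$. Put $N:=VY$ and $P:=\delta I-UY$. Then (ii) holds. In (iii), the matrix $(V,v)$ has rank at most $r$ on $H_\sigma$, so $v=Vc$ for a meromorphic vector $c$. Then $w=Uc$ far to the right, and hence on $H_\sigma$. Both identities now follow from $YU=\delta I_r$. □

**Proposition 2.4.** Assume H.3. Then $\operatorname{Re}\lambda>e_1$ for all $\lambda\in Z$, and $Z\cap\{c\le\operatorname{Re}\lambda\le e_{j+1}\}$ is finite whenever $c>e_j$ and $1\le j\le n$. Consequently, $\operatorname{Re}Z$ is a union of $n$ descending sets, and its finite accumulation points belong to $E$.

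*Proof*: Eq. (2.6) implies $r(\sigma)\ge1$, which gives the first assertion. Let $e_j<a<c\le e_{j+1}$, so that $r=j$ on $[a,e_{j+1})$. Take $\delta$ from Lemma 2.3 with $S=\emptyset$, and take $R_0$ from (2.4).

Let $\lambda_0\in Z$ with $c\le\operatorname{Re}\lambda_0\le e_{j+1}$. In (2.6) one may assume $a\le\sigma<\operatorname{Re}\lambda_0$, and then Lemma 2.3(iii) gives $\delta(\lambda_0)=0$. On $\Omega(\sigma,R_0)$, the function $\Delta v$ is the product of $v$ with an invertible matrix, so $|\lambda_0|\le R_0$. Thus $\lambda_0$ is a zero of $\delta$ in a fixed compact subset of $H_a$, and there are finitely many such zeros. It follows that each set $\operatorname{Re}Z\cap(e_j,e_{j+1}]$ is descending and can accumulate only at $e_j$. □

## 3. Asymptotic behavior

The first lemma is a Perron type theorem for a convolution identity. It does not use H.3.

**Lemma 3.1.** Let $x$ be admissible with finite exponent $\mu$, and let $g$ be as in Lemma 2.1. Suppose that

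$$x(t)=G(t)x(0)+(G*g)(t),\quad t\ge0,\tag{3.1}$$

where the continuous matrix function $G$ is an exponential polynomial plus $O(e^{at})$ for some $a<\mu$. Then $\mu$ is strict, and the meromorphic continuation of $\hat G$ to $H_a$ has a pole on the line $\operatorname{Re}\lambda=\mu$.

*Proof*: Multiplying $x,g,G$ by $e^{-\mu t}$ preserves (3.1). It also preserves, up to a constant factor, the bound $|g(t)|\le\gamma(t)|x_t|$ for large $t$. So assume $\mu=0$. Let $u$ be the measure on $[0,\infty)$ with mass $x(0)$ at the origin and density $g$.

*Step 1: splitting.* Write $G=G_++G_0+G_-$, where $G_+$ and $G_0$ are exponential polynomials whose modes have positive and zero real parts, respectively, and $G_-$ decays exponentially. Fix any $\varepsilon>0$ so small that $|G_-(t)|+|G_+(-t)|\le Ce^{-3\varepsilon t}$ for $t\ge0$.

Take a minimal realization $G_0(t)=Me^{Jt}D$, on the zero space if $G_0=0$. The pair $(M,J)$ is observable and $J$ has imaginary spectrum. Choose the norm of the realization space so that $\|e^{J\tau}\|\le e^{\varepsilon|\tau|}$ for all real $\tau$. Put

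$$z(t):=\int_{[0,t]}e^{J(t-s)}D\,u(ds),\qquad\omega(t):=\int_{[0,\infty)}e^{-3\varepsilon|t-s|}\,|u|(ds).$$

Then $x=p+Mz+O(\omega)$, where $p(t):=\int_{[0,\infty)}G_+(t-s)u(ds)$ is an exponential polynomial with modes in $H_0$. The functions $x,z,\omega$ are $O(e^{\sigma t})$ for every $\sigma>0$. Hence $p=0$.

*Step 2: the error is small.* For continuous $\varphi\ge0$ with $\varphi=O(e^{\varepsilon t})$, put

$$\varphi^*(t):=\max_{s\ge0}e^{-2\varepsilon|t-s|}\varphi(s),\qquad\text{so that}\quad\varphi^*(s)\le e^{2\varepsilon|t-s|}\varphi^*(t).$$

Let $m(t):=|x_t|$ and $\zeta(t):=|z(t)|$. Since $\mu=0$,

$$e^{2\varepsilon t}m^*(t)\ge\max_{0\le s\le t}e^{2\varepsilon s}m(s)\to\infty.\tag{3.2}$$

For large $t_1$ and $t\ge t_1$,

$$\omega(t)\le C(t_1)e^{-3\varepsilon t}+m^*(t)\int_{t_1}^\infty e^{-\varepsilon|t-s|}\gamma(s)\,ds .$$

By (2.3), the last integral tends to zero as $t_1\to\infty$, uniformly in $t$. Thus $\omega=o(m^*)$. Uniformly for $|\tau|\le\max(1,h)$, it follows that

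$$z(t+\tau)=e^{J\tau}z(t)+o(m^*(t)),\qquad x(t+\tau)=Me^{J\tau}z(t)+o(m^*(t)).\tag{3.3}$$

In particular, $m(s)\le C\zeta(s)+m^*(s)/4$ for large $s$. Taking weighted maxima gives $m^*(t)\le C\zeta^*(t)+m^*(t)/4+C'e^{-2\varepsilon t}$. By (3.2),

$$m^*(t)\le2C\zeta^*(t)\quad\text{for large }t.\tag{3.4}$$

Hence $G_0\ne0$, which gives the required pole.

*Step 3: strictness.* Let $s=s(t)$ attain the maximum defining $\zeta^*(t)$. By (3.2) and (3.4), $s(t)\to\infty$. Also $\zeta^*(s)\le e^{2\varepsilon|t-s|}\zeta^*(t)=\zeta(s)$. So, for large $t$, Eqs. (3.3)–(3.4) give

$$\zeta(s+\tau)\ge(e^{-\varepsilon}-o(1))\,\zeta(s)>e^{-2\varepsilon}\zeta(s),\qquad|\tau|\le1 .$$

If $|t-s|\ge1$, a unit step from $s$ towards $t$ contradicts the choice of $s$. Therefore $|t-s|<1$ and $\zeta(t)\ge e^{-2\varepsilon}\zeta^*(t)$.

Observability gives $\max_{-h\le\tau\le0}|Me^{J\tau}z|\ge c|z|$ for some $c>0$. Together with (3.3)–(3.4), this yields $m(t)\ge c'm^*(t)$ for large $t$, with $c'>0$. By (3.2), $\liminf t^{-1}\log m(t)\ge-2\varepsilon$. Since $\varepsilon$ can be arbitrarily small, the exponent is strict. □

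The resolvent $T$ need not have the form required of $G$ when $\mu\le\sigma_K$. The next lemma provides a substitute.

**Lemma 3.2.** Assume H.3, and let $\mu>e_1$ be a real number outside $E$. Then there are $a_2<\mu<b$ and a continuous matrix function $G$, equal to an exponential polynomial plus $O(e^{a_2t})$, such that

$$\hat G\,\Delta v=v\quad\text{for all }v\in\mathcal B_b\text{ and large }\operatorname{Re}\lambda.\tag{3.5}$$

If $\mu\notin\operatorname{Re}Z$, then $G$ can be chosen so that $\hat G$ has no pole on $\operatorname{Re}\lambda=\mu$.

*Proof*: Choose $a<a_1<a_2<\mu<b$ such that $r$ is a positive constant on $[a,b]$. Choose $R_0>|a|+|b|$ satisfying (2.4). Apply Lemma 2.3 with

$$S=\{\operatorname{Re}\lambda=\mu,\ |\lambda|\le R_0+1\}$$

if $\mu\notin\operatorname{Re}Z$, and with $S=\emptyset$ otherwise. Choose $R\in(R_0,R_0+1)$ so that $\delta$ has no zero on the counterclockwise arc $\Gamma:=\{|\lambda|=R,\ \operatorname{Re}\lambda\ge a_1\}$. On $H_{a_1}\setminus\Gamma$ define

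$$\Phi(\lambda):=\frac1{2\pi i}\int_\Gamma\frac{\Delta(s)^{-1}}{\delta(s)(s-\lambda)}\,ds,\qquad
\mathcal G:=\begin{cases}\Delta^{-1}+\Phi P,&|\lambda|>R,\\[2pt] N/\delta+\Phi P,&|\lambda|<R.\end{cases}$$

The density $\Delta^{-1}/\delta$ is holomorphic near $\Gamma$. Hence the inner and outer parts of $\Phi$ continue across the open arc, and the inner part minus the outer part equals $\Delta^{-1}/\delta$. The identity $P=\delta I-\Delta N$ holds on $\Omega(a,R_0)$ by continuation. So the jump of $\mathcal G$ across the arc is

$$N/\delta-\Delta^{-1}+\Delta^{-1}P/\delta=0 .$$

Thus $\mathcal G$ is meromorphic on $H_{a_1}$. Its poles are among the finitely many zeros of $\delta$ in $H_{a_1}\cap\{|\lambda|<R\}$. If $\mu\notin\operatorname{Re}Z$, none of these has real part $\mu$.

Both $\Phi$ and $P$ are $O(|\lambda|^{-1})$ at infinity, so $\mathcal G=\lambda^{-1}I+O(|\lambda|^{-2})$ there. Let $Q$ be the sum of the principal parts of $\mathcal G$ and of a term $Q_0/(\lambda-a)$, with $Q_0$ chosen so that $Q=\lambda^{-1}I+O(|\lambda|^{-2})$. Then $\mathcal G-Q$ is holomorphic and $O((1+|\lambda|)^{-2})$ on $\operatorname{Re}\lambda\ge a_2$. By the inversion formula, it is the transform of a continuous function which is $O(e^{a_2t})$. Hence $\mathcal G=\hat G$ with $G$ of the stated form.

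Finally, $P\Delta v=0$ for $v\in\mathcal B_b$ by Lemma 2.3(iii). The formula for $\mathcal G$ on $|\lambda|>R$ then gives (3.5). □

**Theorem 3.3.** Assume H.3. The following properties hold:

(i) An admissible $x$ which does not vanish identically on $[0,\infty)$ satisfies $\mu(x)\ge e_1$.

(ii) If $x$ is admissible and $\mu(x)$ is finite and outside $E$, then $\mu(x)$ is strict and belongs to $\operatorname{Re}Z$.

(iii) Every number in $\operatorname{Re}Z$ is the strict exponent of an admissible function, with $f(t,x_t)=B(t)x(t)$ for large $t$ and $B(t)\to0$ exponentially.

Consequently,

$$\operatorname{Re}Z\ \subset\ \Sigma\ \subset\ \operatorname{Re}Z\cup E,\qquad\operatorname{card}E\le n,$$

and $\Sigma$ is countable, with at most $n$ finite accumulation points.

*Proof*: (i) If $\mu(x)<\sigma<e_1$, then $\hat x\in\mathcal B_\sigma=\{0\}$ by (2.7).

(ii) By (i), Lemma 3.2 applies with $\mu=\mu(x)$. By (2.7), $\hat x\in\mathcal B_b$. Eqs. (2.5) and (3.5) give $\hat x=\hat G\,(x(0)+\hat g)$, which is (3.1). By Lemma 3.1, $\mu$ is strict and $\hat G$ has a pole on $\operatorname{Re}\lambda=\mu$. The last assertion of Lemma 3.2 then forces $\mu\in\operatorname{Re}Z$.

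(iii) Let $\lambda_0,\sigma,v$ satisfy (2.6), and put $q:=(\lambda-\lambda_0)^{-1}(\lambda-\sigma+1)^{-2}$. Both $qv$ and $q\Delta v$ are $O(|\lambda|^{-3})$ at infinity in $H_\sigma$. Their inverse transforms $x$ and $f$ are therefore of class $C^1$ and vanish for $t\le0$. They satisfy (2.2) by uniqueness of Laplace transforms.

The function $q\Delta v$ has no pole in $H_\sigma$, while $qv$ has exactly one, which is simple. Moving the line of integration to $\operatorname{Re}\lambda=c$, with $\sigma<c<\operatorname{Re}\lambda_0$, gives

$$x(t)=(\lambda_0-\sigma+1)^{-2}e^{\lambda_0t}v(\lambda_0)+O(e^{ct}),\qquad f(t)=O(e^{ct}).$$

For large $t$, take $B(t):=f(t)\overline{x(t)}^{\,T}/|x(t)|^2$, with the Euclidean norm.

The final assertions follow from (ii), (iii) and Proposition 2.4. □

The asymptotic formula of [4, Theorem 3.2] extends in the same way.

**Corollary 3.4.** Assume H.3. Let $x$ be admissible with finite exponent $\mu\notin E$, and let $\int_t^{t+1}\gamma=O(e^{-\alpha t})$ for some $\alpha>0$. Then $x(t)=y(t)+O(e^{ct})$ for some $c<\mu$, where $y\ne0$ is an exponential polynomial whose modes lie in $Z$ and have real part $\mu$.

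*Proof*: Take $G$ from Lemma 3.2, so that (3.1) holds. For $c\in(\mu-\alpha,\mu)$ close to $\mu$, one has $G=G_1+O(e^{ct})$, where $G_1$ is an exponential polynomial with modes in $\operatorname{Re}\lambda\ge\mu$. Also $e^{-ct}g\in L^1$, and $G_1(t)=O(e^{ct})$ for $t\le0$. Hence $x=y+O(e^{ct})$ with

$$y(t):=G_1(t)x(0)+\int_0^\infty G_1(t-s)g(s)\,ds .$$

Since $\mu(x)=\mu$, the exponential polynomial $y$ is nonzero and all its modes $\lambda_k$ have real part $\mu$. They are the poles of $\hat x$ in $H_c$; let $m_k$ be their orders. By (2.5), the function $v:=\hat x\prod_k\big((\lambda-\lambda_k)/(\lambda-c)\big)^{m_k}$ belongs to $\mathcal B_\sigma$ for $c<\sigma<\mu$ and satisfies (2.6) at each $\lambda_k$. □

**Remark 3.5.** The finite window in (2.3) is essential. For any $\mu<-1$, the function $e^{\mu t}$ satisfies

$$\dot x(t)=-3x(t)+b(t)\int_0^te^{s-t}x(s)\,ds,\qquad b(t)=\frac{(\mu+3)(\mu+1)e^{\mu t}}{e^{\mu t}-e^{-t}},$$

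for $t\ge1$, and $b(t)\to0$ exponentially. So the restriction on the exponent in [5] and [10] cannot be removed for perturbations with infinite memory.

## 4. Optimality of the results

*4.1 Kernels which satisfy H.3*

The examples are built by prescribing the resolvent.

**Lemma 4.1.** Let $\rho$ be a probability measure on $(-\infty,\beta]$ with finite second moment. Then $T(t)=\int e^{st}d\rho(s)$ is the resolvent of a real scalar equation $\dot x=ax+k*x$ which satisfies H.1 and H.3, with $\sigma_K\le\beta$.

*Proof*: One has $\hat T(\lambda)=\int(\lambda-s)^{-1}d\rho(s)$. The Nevanlinna representation for measures of finite variance [9, Proposition 2.2] states that

$$1/\hat T(\lambda)=\lambda-a-\int(\lambda-s)^{-1}d\nu(s),\qquad\operatorname{Im}\lambda>0,$$

where $a$ is the mean of $\rho$ and $\nu$ is a finite positive measure on the real line. The left-hand side is holomorphic and real on $(\beta,\infty)$, so $\nu$ has no mass there by Stieltjes inversion. Take $k(t):=\int e^{st}d\nu(s)$. Its transform is bounded at distance at least one from $(-\infty,\beta]$, which gives H.3. □

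**Theorem 4.2.** The following properties hold:

(i) For any real $p_1<\dots<p_n$ there is a real $n$-dimensional system satisfying H.1 and H.3 for which

$$Z=\emptyset,\qquad\Sigma=E=\{p_1,\dots,p_n\}.$$

Each $p_j$ is the exponent of a solution with $f=0$. Moreover, $\det\Delta$ continues holomorphically to $\mathbf C\setminus(-\infty,p_n]$ and is bounded away from zero there.

(ii) A set of real numbers equals $\operatorname{Re}Z$ for some $n$-dimensional system satisfying H.1 and H.3 if and only if it is a union of $n$ descending sets. In particular, $\Sigma$ can have $n$ finite accumulation points.

(iii) There is a scalar equation (2.1), with an exponentially decaying kernel satisfying H.3, which has a solution whose exponent is finite but not strict.

*Proof*: Two observations are used. First, for a diagonal system, $\mathcal B_\sigma$ is the product of the scalar spaces. Hence $Z$ and $E$ are the unions of the corresponding scalar sets. Second, if $n=1$ and $0\ne v\in\mathcal B_\sigma$, then $\hat T=v/(\Delta v)$ continues meromorphically to $H_\sigma$. Any point satisfying (2.6) is a pole of this continuation.

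(i) Apply Lemma 4.1 to the density $6(p_j-s)(s-p_j+1)$ on $[p_j-1,p_j]$. With $z=\lambda-p_j$, one gets

$$\hat T_j=3+6z-6z(z+1)\log(1+1/z),\qquad T_j(t)\sim6t^{-2}e^{p_jt}.$$

The function $\hat T_j$ is bounded, holomorphic and zero-free off $[p_j-1,p_j]$. It has no meromorphic continuation to a neighborhood of $p_j$. By the second observation, the scalar equation has $Z=\emptyset$ and $e_1\ge p_j$. Since $e_1\le\sigma_K\le p_j$, its exceptional set is $\{p_j\}$. By Theorem 3.3, the diagonal system formed by these $n$ equations has all the stated properties.

(ii) Necessity is Proposition 2.4. For sufficiency, it is enough to realize each descending set as $Z$ for a scalar equation. The empty set is covered by (i).

For a nonempty set $\{\mu_1>\mu_2>\cdots\}$, apply Lemma 4.1 with masses $c_i>0$ at the $\mu_i$, where $\sum c_i=1$ and $\sum c_i\mu_i^2<\infty$. Put $p:=\lim\mu_i$, or $p:=-\infty$ if the set is finite. Then $\hat T=\sum c_i/(\lambda-\mu_i)$ is meromorphic on $H_p$ and on no larger half-plane. Its poles are the $\mu_i$, so $Z\subset\{\mu_i\}$.

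Conversely, given $k$, take $\sigma<\mu_k$, with $\sigma>\mu_{k+1}$ if $\mu_{k+1}$ exists. Then

$$v:=\hat T\prod_{i\le k}\frac{\lambda-\mu_i}{\lambda-\sigma+1}$$

belongs to $\mathcal B_\sigma$ and satisfies (2.6) at $\mu_k$.

(iii) Let $n_0=0$ and $n_j=2^{j^2}$ for $j\ge1$. For a real constant $c$, put

$$T(t):=e^{-ct}F(t),\qquad F(t):=\sum_{j\ge0}t^{n_j}/n_j!\,.$$

With $z=\lambda+c$, one has $\hat T=z^{-1}(1+z^{-2}+\cdots)$ for $|z|>1$. Thus $z-1/\hat T$ is holomorphic at $z=\infty$ and vanishes there. It is therefore the transform of $k(t)=e^{-ct}k_0(t)$, where $k_0$ is entire of exponential type and independent of $c$. So $T$ solves $\dot x=-cx+k*x$, H.3 holds, and $k$ decays exponentially if $c$ is large.

Since $F(t)\le e^t$, and $F(n_j)=e^{(1+o(1))n_j}$ by Stirling's formula, the exponent is $1-c$. On the other hand, $F$ is increasing, and at $t_j=(n_jn_{j+1})^{1/2}$,

$$F(t_j)\le(et_j/n_j)^{n_j}+\sum_{l\ge n_{j+1}}(et_j/l)^l=e^{o(t_j)}.$$

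Hence the lower limit of $t^{-1}\log|T_t|$ is at most $-c$. □

Property (i) with $p_n<0$ and Property (iii) show that both conclusions of [4, Theorem 2.1(ii)], the identification of the exponent and the existence of the limit, can fail even for $f=0$.

*4.2 Kernels which need not satisfy H.3*

For $n=1$, let $e_*$ be the infimum of those $a$ for which $T$ is an exponential polynomial plus $O(e^{at})$. Then $1/\Delta$ continues meromorphically to $H_{e_*}$, with finitely many poles in each $H_a$, $a>e_*$.

**Theorem 4.3.** Let $n=1$ and let $K$ be any kernel satisfying H.1. If $x$ is admissible and $x(0)\ne0$, then $\mu(x)\ge e_*$. If, furthermore, $\mu(x)>e_*$, then $\mu(x)$ is strict and is the real part of a pole of $1/\Delta$.

*Proof*: Put $w:=x(0)+\hat g$. By the Riemann–Lebesgue lemma, $w\to x(0)\ne0$ at infinity in each half-plane $\operatorname{Re}\lambda\ge\sigma$ with $\sigma>\mu(x)$. So $w$ has finitely many zeros $\zeta_i$ there, listed with multiplicity. Fix such a $\sigma$ with no zero on the boundary line. This excludes only countably many values.

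Let $\mathcal A$ be the algebra of functions $c+\hat\psi$ with $e^{-\sigma t}\psi\in L^1(0,\infty)$. If $c+\hat\psi$ vanishes at $\zeta\in H_\sigma$, then its quotient by $\lambda-\zeta$ is the transform of $-\int_t^\infty e^{\zeta(t-s)}\psi(s)\,ds$, and so belongs to $\mathcal A$. Therefore, with

$$q:=\prod_i\frac{\lambda-\sigma+1}{\lambda-\zeta_i},$$

the function $qw$ belongs to $\mathcal A$ and has no zero in $\operatorname{Re}\lambda\ge\sigma$ or at infinity. By the half-line Paley–Wiener theorem [7, Chapter 2], such an element is invertible in $\mathcal A$. Hence $\hat x/(qw)=\hat y$ for a continuous $y=O(e^{\sigma t})$.

By (2.5), $\hat T=q\hat y$. Thus $T=y+p*y$, where $p$ is an exponential polynomial with modes in $H_\sigma$. Now $p*y$ differs from the exponential polynomial $\int_0^\infty p(t-s)y(s)\,ds$ by $O(e^{\sigma t})$. So $e_*\le\sigma$, and letting $\sigma$ decrease to $\mu(x)$ proves the first assertion. The second one is Lemma 3.1 with $G=T$. □

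There is no analogue of this result in dimension two.

**Theorem 4.4.** There are a real $2\times2$ matrix $A$ and an entire $2\times2$ kernel $K$, real with $|K(t)|\le6e^{-t}$ for $t\ge0$, which have the following property. For every $\mu\le-3$ and every $\varepsilon>0$, there is a real $C^\infty$ matrix function $B$, supported in $[0,h]$ and with $\sup|B|\le\varepsilon$, such that the solution of

$$\dot x=(A+B(t))x+K*x,\qquad x(0)=(1,0)^T,$$

has strict exponent $\mu$. In particular, $\Sigma\supset(-\infty,-3]$.

*Proof*: *Step 1: the limiting system.* Let $\tau$ be entire and real on the real axis, with $\tau(0)=1$ and $|\tau'|,|\tau''|\le2$ on $[0,\infty)$. Put $a:=\tau'(0)$ and solve

$$k+k*\tau'=\tau''-a\tau' .$$

The Neumann series converges locally uniformly in $\mathbf C$, so $k$ is entire. Gronwall's inequality gives $|k(t)|\le6e^{2t}$ for $t\ge0$. Integration gives $\tau'=a\tau+k*\tau$. Hence $e^{-3t}\tau$ is the resolvent of the scalar equation with coefficient $a-3$ and kernel $e^{-3t}k$.

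Choose numbers $s_j\in[-j,0)$, $j\ge1$, which are dense in $(-\infty,0)$. Put

$$\lambda_0=0,\qquad\lambda_{\pm j}=s_j\pm i2^j,\qquad c_{\pm j}=\kappa\exp(-4^j),\qquad c_0=1-2\sum_{j\ge1}c_j .$$

For small $\kappa>0$, the above construction applies to both

$$\tau_1(t)=e^{-t^2}\qquad\text{and}\qquad\tau_2(t)=\sum_{j\in\mathbf Z}c_je^{\lambda_jt}.$$

Let $A$ and $K$ be the diagonal matrices formed from these two scalar equations.

*Step 2: biorthogonal functions.* The entire function $F(\lambda):=\lambda\prod_{j\ne0}(1-\lambda/\lambda_j)$ has simple zeros at the $\lambda_j$, and $\log|F(\lambda)|\le C\log^2(2+|\lambda|)$. Put $a_l:=h/(2l^2)$, so that $\sum_{l\ge1}a_l<h$, and

$$\Psi(z):=\prod_{l\ge1}\frac{1-e^{-a_lz}}{a_lz}.$$

The $l$-th factor has modulus at most $e^{a_l\max(0,-\operatorname{Re}z)}\min(1,2/(a_l|z|))$. Hence

$$|\Psi(z)|\le C\exp\big(h\max(0,-\operatorname{Re}z)-c|z|^{1/2}\big)$$

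for some $c>0$. By the Paley–Wiener–Schwartz theorem,

$$\Psi(\lambda-\lambda_j)\,\frac{F(\lambda)}{F'(\lambda_j)(\lambda-\lambda_j)}$$

is the transform of a $C^\infty$ function $\psi_j$ supported in $[0,h]$. Since $\Psi(0)=1$, one has $\hat\psi_j(\lambda_j)=1$ and $\hat\psi_j(\lambda_l)=0$ for $l\ne j$.

*Step 3: the perturbation.* Let $\Lambda:=\{j\ge1:s_j<\mu+3\}$, so that $\sup_{j\in\Lambda}s_j=\mu+3$. Put

$$\psi:=\sum_{j\in\Lambda}\varepsilon_j(\psi_j+\overline{\psi_j}),$$

with $\varepsilon_j\in(0,1)$ so small that the series converges in $C^\infty$ and $e^{t^2}|\psi(t)|\le\varepsilon$. Let the only nonzero entry of $B$ be $B_{21}(t):=e^{t^2}\psi(t)$.

The first component of the solution is $x^{(1)}=e^{-3t-t^2}$. The second equation is then forced by $e^{-3t}\psi$, so

$$x^{(2)}(t)=e^{-3t}(\tau_2*\psi)(t)=e^{-3t}\sum_{j\in\Lambda}c_j\varepsilon_j\big(e^{\lambda_jt}+e^{\lambda_{-j}t}\big),\qquad t\ge h .$$

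Thus $|x_t|=O(e^{\mu t})$. For $j\in\Lambda$ and $t\ge2h$, biorthogonality gives

$$\int_0^h\psi_j(s)\,e^{3(t-s)}x^{(2)}(t-s)\,ds=c_j\varepsilon_je^{\lambda_jt}.$$

Hence $|x_t|\ge C_je^{(s_j-3)t}$ with $C_j>0$. Taking the supremum over $j\in\Lambda$ gives $\liminf t^{-1}\log|x_t|\ge\mu$. □

**Remark 4.5.** The component $x^{(2)}$ is itself admissible for the second scalar equation, and $x^{(2)}(0)=0$. So the condition $x(0)\ne0$ cannot be removed from Theorem 4.3.

## 5. An application to systems with gamma kernels

The sets $E$ and $Z$ can be written explicitly for

$$K(t)=\sum_{i=1}^m\frac{t^{\alpha_i-1}e^{p_it}}{\Gamma(\alpha_i)}A_i,\tag{5.1}$$

where $p_1>\dots>p_m$ are real and the $\alpha_i>0$ are not integers. This kernel satisfies H.3. Put $p_0:=+\infty$, $p_{m+1}:=-\infty$, $W_0:=\mathbf C^n$, $W_i:=\ker A_1\cap\dots\cap\ker A_i$, and

$$\Delta_i(\lambda):=\lambda I-\int_{[0,h]}e^{-\lambda s}d\eta(s)-\sum_{l>i}(\lambda-p_l)^{-\alpha_l}A_l,\qquad\operatorname{Re}\lambda>p_{i+1}.$$

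**Theorem 5.1.** For the kernel (5.1), the following properties hold:

(i) $E=\{p_i:1\le i\le m,\ W_i\ne W_{i-1}\}$.

(ii) For $0\le i\le m$, a number $\lambda_0$ with $p_{i+1}<\operatorname{Re}\lambda_0\le p_i$ belongs to $Z$ if and only if $\Delta_i(\lambda_0)\xi=0$ for some nonzero $\xi\in W_i$.

(iii) If $W_i=\{0\}$, then every admissible $x$ which does not vanish identically on $[0,\infty)$ satisfies $\mu(x)\ge p_i$.

*Proof*: Let $p_{i+1}<\sigma<p_i$ and $v\in\mathcal B_\sigma$. Suppose that $A_1v=\dots=A_{l-1}v=0$ for some $l\le i$. Then

$$(\lambda-p_l)^{-\alpha_l}A_lv=\Delta_lv-\Delta v\quad\text{on }H_{p_l},$$

and the right-hand side is holomorphic near $p_l$. Since $\alpha_l$ is not an integer, $A_lv\equiv0$. By induction, $v$ takes values in $W_i$, and $\Delta v=\Delta_iv$ on $H_\sigma$. Conversely, $\xi/(\lambda-\sigma+1)\in\mathcal B_\sigma$ for every $\xi\in W_i$.

Thus $r(\sigma)=\dim W_i$, which gives (i). Property (ii) follows from the same two facts, because in (2.6) one may take $p_{i+1}<\sigma<\operatorname{Re}\lambda_0$. If $W_i=\{0\}$, then $e_1\ge p_i$, so (iii) follows from Theorem 3.3(i). □

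However many terms (5.1) contains, at most $n$ of its branch points are exceptional. Every other finite exponent, under any perturbation satisfying (2.3), is strict and is determined by the test in Property (ii).
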